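# Robust compliance under several independent perturbations: a dual problem without gap

Claude

*Autonomous unpublished manuscript*

## Abstract

De Gournay, Allaire and Jouve proved that, when the load on a linear elastic body is perturbed within one ellipsoid, the worst compliance is the minimum of a convex function $g$ of one multiplier. This formula can fail as soon as two perturbations vary independently. We extend their theorem to any number $k$ of independent ellipsoidal perturbations, given by compact operators on a Hilbert space. The worst compliance is exactly a min–max value of the function $g$, continued beyond its first pole, and we characterize all the worst perturbations. Only multipliers with at most $k-1$ unstable modes are needed, and this number is optimal. For $k=2$ the worst compliance is either the convex minimum or a mountain pass value of $g$. For $k=2,3,4$ the largest possible ratio of the convex minimum to the worst compliance is respectively $9/8$, $4-2\sqrt2$ and $25(3-\sqrt5)/16$. The min–max formula, as an infimum and without the bound on the modes, also holds for volume perturbations bounded in $L^q$, $2<q\le\infty$.

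Keywords: robust compliance, worst-case design, trust-region problem, duality gap, mountain pass

## 1 Introduction

Worst-case compliance is a standard criterion for structures whose loading is only approximately known [5], [14], [16]. To evaluate it one must maximize a convex quadratic function under quadratic constraints. With one constraint this is a trust-region problem, which de Gournay, Allaire and Jouve [16, Theorem 2.7] solved in the infinite-dimensional setting of elasticity. The worst compliance is the minimum of a convex function $g$ of a multiplier, which ranges up to the first eigenvalue of a pencil, and the minimizer determines every worst perturbation.

With several constraints the convex minimum is only an upper bound, and three kinds of results are available.

The first kind concerns optimality conditions and algorithms in finite dimension. For two constraints, Yuan [21] showed that the Hessian of the Lagrangian at a solution can be taken with at most one eigenvalue of the wrong sign, a condition which is not sufficient. Ai and Zhang [3] determined when a duality gap occurs. Stronger conditions and relaxations appear in [11], [13], and Bienstock [9] gave a polynomial algorithm for a fixed number of constraints.

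The second kind estimates the gap. The loss is at most a factor $\pi/2$ [19], [8]. For scalar perturbations it is at most $\pi^2/8$ when the semidefinite relaxation has rank two [12], [18]. The sharp value for three scalar loads is $9/8$, see [17].

The third kind is topological. Agrachev and Lerario [1], [2] compute the homology of a finite-dimensional system of homogeneous quadratic inequalities by a spectral sequence built on the index of the pencil. For three forms without a common zero, Blekherman and Dunbar [10, Proposition 3.4] deduce that infeasibility is certified either by a definite combination or by a loop of combinations with one eigenvalue of the wrong sign. These works are the closest to ours. The idea of replacing one multiplier by a family of multipliers comes from them.

Our model problem is the following. A bounded connected Lipschitz body $\Omega\subset\mathbb R^d$ is clamped on a part of its boundary of positive measure, and $C(\mathbf f)$ denotes its compliance under the load $\mathbf f$. Unknown forces act on $k$ regions with characteristic functions $\chi_i$. Each has its own bound, as wind and traffic have on a bridge. We wish to determine

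$$\mathcal J=\max\Big\{C\Big(\mathbf f+\sum_{i=1}^k\chi_i\tau_i\Big)\ :\ \|\tau_i\|_{L^2}\le m_i,\ i=1,\dots,k\Big\}.$$

The main result is stated in Section 2.1.1. It gives a dual problem without gap for every $k$, in Hilbert space and with no genericity assumption, and for $k=1$ it reduces to the theorem of [16]. We attach to each multiplier an affine subspace on which the energy is bounded by $g$ (Section 2.2). We then confine the multipliers to a box (Section 2.3) and identify the subspaces as stable sets of a gradient flow (Section 2.4). A fixed point argument shows that those with $g\le\mathcal J$ and codimension at most $k-1$ cover the whole space (Section 2.5).

Section 3 derives the mountain pass formula. Section 4 finds the exact loss of the convex bound for $k\le4$, and for every $k$ when the relevant eigenvalue is simple. Section 5 treats $L^q$ bounds. The shape is fixed throughout.

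## 2 The direct problem

We work in the following abstract setting.

- ◇ $V$ is a real Hilbert space, $\mathbf A:V\to V'$ is bounded, symmetric and coercive, and $\mathbf f\in V'$.
- ◇ $V$ carries the energy product $\langle u,v\rangle=(\mathbf Au,v)$, with norm $|\cdot|$. Orthogonality refers to this product. We set $b=\mathbf A^{-1}\mathbf f$.
- ◇ For $i=1,\dots,k$, the operator $\mathbf B_i$ is compact and nonzero from $V$ into a Hilbert space $H_i$, and $m_i>0$.

**Definition 2.1** *The robust compliance is*

$$\mathcal J=\sup_{\|\tau_i\|\le m_i}\ \max_{u\in V}\Big\{-(\mathbf Au,u)+2\Big(\mathbf f+\sum_i\mathbf B_i^*\tau_i,\,u\Big)\Big\}.$$

In the model problem $V=H^1_D(\Omega)^d$, $\mathbf A$ is the elasticity operator and $\mathbf B_iu=\chi_iu\in L^2(\Omega)^d$. Surface forces, and forces of known profile but unknown amplitude, are also covered.

### 2.1 Equivalent formulation

Exchanging the two maximizations as in [16, Proposition 2.3] gives

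$$\mathcal J=\sup_{u\in V}F(u),\qquad F(u)=-|u|^2+2\langle b,u\rangle+2\sum_im_i\|\mathbf B_iu\|.$$

A *multiplier* is a point $\rho\in(0,\infty)^k$. We write

$$K_\rho=\mathbf A^{-1}\sum_i\rho_i\mathbf B_i^*\mathbf B_i,\qquad T_\rho=I-K_\rho,\qquad\omega(\rho)=\sum_i\frac{m_i^2}{\rho_i}.$$

The operator $K_\rho$ is compact, self-adjoint and nonnegative on $V$. The Lagrangian

$$L(u,\rho)=-\langle T_\rho u,u\rangle+2\langle b,u\rangle+\omega(\rho)=F(u)+\sum_i\frac{(m_i-\rho_i\|\mathbf B_iu\|)^2}{\rho_i}\tag{1}$$

is convex in $\rho$, and $F=\inf_\rho L(\cdot,\rho)$.

#### 2.1.1 Statement of the result

**Definition 2.2** *Let $\kappa_1(\rho)\ge\kappa_2(\rho)\ge\dots$ be the positive eigenvalues of $K_\rho$, counted with multiplicity and completed by zeros if needed. They are continuous and homogeneous of degree one in $\rho$.*

- ◇ *We set $E_\rho=\operatorname{Ker}T_\rho$. The space $V_\rho^-$ of unstable modes is spanned by the eigenvectors with $\kappa_l(\rho)>1$. Its dimension is the index of $\rho$.*
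- ◇ *The multiplier $\rho$ is admissible if $b\perp E_\rho$. Then $T_\rho u=b$ has a unique solution $u_\rho\perp E_\rho$, and we define*

$$g(\rho)=(\mathbf f,u_\rho)+\sum_i\frac{m_i^2}{\rho_i},\qquad S_\rho=u_\rho+(V_\rho^-)^\perp,$$

$$\mathcal M_\rho=\{u\in u_\rho+E_\rho\ :\ \rho_i\|\mathbf B_iu\|=m_i\text{ for all }i\}.$$

When $E_\rho=\{0\}$ we have $\partial_ig=\|\mathbf B_iu_\rho\|^2-m_i^2/\rho_i^2$. In that case $\mathcal M_\rho=\{u_\rho\}$ if $\rho$ is a critical point of $g$, and $\mathcal M_\rho$ is empty otherwise.

**Definition 2.3** *A set $Z$ of admissible multipliers is complete if $\bigcup_{\rho\in Z}S_\rho=V$.*

This property does not involve the radii $m_i$. A single admissible multiplier of index zero is complete. The best bound obtained from such multipliers is the convex bound

$$\mathcal G=\inf\{g(\rho):\rho\text{ admissible of index }0\}=\inf_\rho\sup_uL(u,\rho).$$

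The next simplest complete sets are paths in the open band $D=\{\rho:\kappa_1(\rho)>1>\kappa_2(\rho)\}$.

**Definition 2.4** *Let $\gamma:[0,1]\to(0,\infty)^k$ be continuous, with $\gamma(t)\in D$ for $0<t<1$. The path $\gamma$ is crossing if there is a continuous unit eigenvector $e(t)$ for $\kappa_1(\gamma(t))$ such that one of the following holds:*

- ◇ *(open path) $\kappa_1=1$ at both ends, and $(\mathbf f,e(0))\,(\mathbf f,e(1))<0$;*
- ◇ *(closed path) $\gamma(0)=\gamma(1)\in D$ and $e(1)=-e(0)$.*

*The mountain pass value is $\mathcal P=\inf_\gamma\sup\{g(\gamma(t)):\gamma(t)\in D\}$, over all crossing paths, with $\inf\emptyset=+\infty$.*

For an integer $j\ge0$ we consider the condition

$$(H_j)\qquad j\ge k-1,\quad\text{or}\quad\text{no admissible }\rho\text{ satisfies }\kappa_{j+1}(\rho)=1.$$

**Theorem 2.5 (Robust compliance for $k$ perturbations)**

*(i) The function $F$ has maximizers, and*

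$$\mathcal J=\min_{Z\ \mathrm{complete}}\ \sup_{\rho\in Z}g(\rho).\tag{2}$$

*For every optimal $Z$, the set of maximizers of $F$ is exactly $\bigcup\{\mathcal M_\rho:\rho\in Z,\ g(\rho)=\mathcal J\}$. The worst perturbations are the corresponding $\tau_i=\rho_i\mathbf B_iu$.*

*(ii) Under $(H_j)$, some optimal $Z$ contains only multipliers of index at most $j$. In particular, index $k-1$ always suffices. For every $k\ge2$ there are data for which restricting (2) to index at most $k-2$ leaves a positive gap.*

*(iii) Under $(H_1)$, and in particular whenever $k=2$,*

$$\mathcal J=\min(\mathcal G,\mathcal P).$$

*(iv) The infimum $\mathcal G$ is attained at a unique multiplier $\rho^*$. If $k\le4$, or if $\dim E_{\rho^*}\le1$, then*

$$\mathcal J\le\mathcal G\le\frac{(k+1)^2}{2}\sin^2\Big(\frac{\pi}{2k+2}\Big)\,\mathcal J.\tag{3}$$

*For every $k$, the upper bound is an equality for some data with $\dim E_{\rho^*}\le1$.*

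**Remark 2.6** For $k=1$, part (ii) gives $\mathcal J=\mathcal G$, and the maximizers form the set $\mathcal M_{\rho^*}$. Let $\lambda_1$ be the first eigenvalue of $\mathbf Au=\lambda\mathbf B^*\mathbf Bu$. If $\lambda_1$ is admissible and $\lambda_1\|\mathbf Bu_{\lambda_1}\|\le m$, then $\rho^*=\lambda_1$ and

$$\mathcal M_{\rho^*}=\{u_{\lambda_1}+v:\ v\in E_{\lambda_1},\ \|\mathbf Bu_{\lambda_1}\|^2+\|\mathbf Bv\|^2=m^2/\lambda_1^2\}.$$

Otherwise $\rho^*<\lambda_1$ and $u_{\rho^*}$ is the only maximizer. This is [16, Theorem 2.7]. (The preprint version adds the two norms, whereas orthogonality adds their squares.)

### 2.2 Complete sets give upper bounds

**Proposition 2.7** *If $Z$ is complete, then $\mathcal J\le\sup_Zg$. In case of equality, the maximizers of $F$ are those described in Theorem 2.5 (i).*

**Proof** Let $\rho$ be admissible. Completing the square in (1) gives

$$g(\rho)-L(u,\rho)=\langle T_\rho(u-u_\rho),u-u_\rho\rangle.\tag{4}$$

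For $u\in S_\rho$ the right-hand side is nonnegative, and it vanishes exactly when $u\in u_\rho+E_\rho$. Together with (1), this shows that

$$F(u)\le L(u,\rho)\le g(\rho)\qquad\text{for all }u\in S_\rho,\tag{5}$$

and that, on $S_\rho$, $F(u)=g(\rho)$ if and only if $u\in\mathcal M_\rho$. Every $u$ lies in some $S_\rho$ with $\rho\in Z$, and $\mathcal M_\rho\subset S_\rho$. Both assertions follow. □

### 2.3 Restriction to a box of multipliers

For $0<\delta<1$, let $\mathcal R_\delta=[\delta,1/\delta]^k$ and $F_\delta(u)=\min_{\rho\in\mathcal R_\delta}L(u,\rho)$. These functions decrease to $F$ as $\delta\to0$.

**Proposition 2.8** *(a) The function $F$ has maximizers, and $\sup F_\delta\to\mathcal J$ as $\delta\to0$.*

*(b) For $\delta$ small enough, $\sup F_\delta=\mathcal J$.*

**Proof** (a) Fix a multiplier $\rho^0$ with $\|K_{\rho^0}\|\le1/2$. For small $\delta$ it lies in $\mathcal R_\delta$, so that

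$$F(u)\le F_\delta(u)\le-\tfrac12|u|^2+2\langle b,u\rangle+\omega(\rho^0).\tag{6}$$

Each $L(\cdot,\rho)$ is weakly upper semicontinuous on bounded sets, because $K_\rho$ is compact. The same is then true of $F$ and $F_\delta$. Hence $F$ attains its maximum, and the sets $\{F_\delta\ge c\}$ are weakly compact and decrease to $\{F\ge c\}$. If $c>\mathcal J$, one of them is therefore empty.

(b) Suppose $\mathbf B_iu=0$, and choose $v$ with $\mathbf B_iv\ne0$. By convexity of the other norms,

$$F(u+tv)+F(u-tv)-2F(u)\ge4m_it\|\mathbf B_iv\|-2t^2|v|^2>0$$

for small $t>0$. So no $\mathbf B_iu$ vanishes at a maximizer.

On bounded sets the functions $\|\mathbf B_iu\|$ are weakly continuous. By compactness, the set $\{F\ge\mathcal J\}$ lies in $O=\{u:\ a<\|\mathbf B_iu\|<1/a\text{ for all }i\}$ for some $a>0$, and so does $\{F_\delta\ge\mathcal J\}$ for small $\delta$. By (1), $F_\delta=F$ on $O$ for small $\delta$. □

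### 2.4 A gradient flow and a fixed point

For fixed $\rho$, let $\Phi_t^\rho u$ be the solution at time $t$ of $\dot v=b-T_\rho v$, $v(0)=u$. It depends continuously on $(u,\rho)$. Setting $r=b-T_\rho u$, we have $\dot v=e^{-tT_\rho}r$ and

$$L(\Phi^\rho_tu,\rho)=L(u,\rho)+2\int_0^t|e^{-sT_\rho}r|^2\,ds.\tag{7}$$

Let $\hat g(u,\rho)$ be the limit of (7) as $t\to\infty$. It is an increasing limit of continuous functions, hence lower semicontinuous. Let $P_\rho$ be the orthogonal projection onto $V_\rho^-\oplus E_\rho$.

**Lemma 2.9** *We have $P_\rho(b-T_\rho u)=0$ if and only if $\rho$ is admissible and $u\in S_\rho$. In that case $\hat g(u,\rho)=g(\rho)$. Otherwise $\hat g(u,\rho)=+\infty$.*

**Proof** The vectors $r$ and $b$ have the same component on $E_\rho$. If it vanishes, then $r=T_\rho(u_\rho-u)$, and $T_\rho$ is invertible on $V_\rho^-$. This proves the equivalence.

Since $|e^{-sT_\rho}r|\ge|P_\rho r|$, the integral in (7) diverges when $P_\rho r\ne0$. On $\operatorname{Ker}P_\rho$ the operator $T_\rho$ is coercive, because $K_\rho$ is compact. If $P_\rho r=0$, the flow therefore converges to a solution of $T_\rho v=b$. By (4), $L$ equals $g(\rho)$ there. □

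We recall Ky Fan's inequality [15]. Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\phi:X\times X\to\mathbb R$ be lower semicontinuous in the first variable, concave in the second, and nonpositive on the diagonal. Then some $x\in X$ satisfies $\phi(x,y)\le0$ for all $y\in X$. The next lemma is a classical consequence, see [6, Chapter 8].

**Lemma 2.10** *For every continuous $v:\mathcal R_\delta\to V$, there is $\rho\in\mathcal R_\delta$ such that $L(v(\rho),\rho)=F_\delta(v(\rho))$.*

**Proof** Take $\phi(\rho,\rho')=L(v(\rho),\rho)-L(v(\rho),\rho')$. □

To control the index we also need a general position statement.

**Lemma 2.11** *Let $j\ge k-1$. Let $\Sigma$ be a compact set of multipliers on which $\kappa_{j+1}=1$, and let $z:\Sigma\to V$ be Lipschitz. Then the vectors $b'$ such that $P_\sigma(b'-z(\sigma))\ne0$ for all $\sigma\in\Sigma$ are dense in $V$.*

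**Proof** By homogeneity, $\Sigma$ meets each ray from the origin at most once. It thus has measure zero in $\mathbb R^k$. It is the countable union of the compact sets

$$\{\sigma\in\Sigma:\ \kappa_n(\sigma)\ge1,\ \kappa_{n+1}(\sigma)\le1-1/l\},\qquad n\ge k,\ l\ge1.$$

On each of them $P_\sigma$ has rank $n$ and is given by a Riesz integral over a fixed contour, so it is Lipschitz in $\sigma$. After subdivision, $\Sigma$ is a countable union of compact pieces $\Sigma'$ on which moreover $\|P_\sigma-P_0\|\le1/2$, where $P_0$ is the projection at one point of $\Sigma'$.

Fix such a piece. Let $X$ be the set of those $b'$ for which $P_\sigma(b'-z(\sigma))=0$ for some $\sigma\in\Sigma'$. It is closed. Let $N$ be the range of $P_0$, and fix any $b'\in V$. If $y\in N$ and $b'+y\in X$, then

$$y=(P_0P_\sigma|_N)^{-1}P_0P_\sigma\big(z(\sigma)-b'\big)\quad\text{for some }\sigma\in\Sigma'.$$

These $y$ lie in a Lipschitz image of a null subset of $\mathbb R^k$. As $\dim N\ge k$, they form a null subset of $N$. So $X$ has empty interior, and Baire's theorem concludes. □

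### 2.5 Construction of an optimal complete set

Fix $\delta$ so small that (6) and Proposition 2.8 (b) hold. Given $j$, set

$$\pi(\rho)=\frac{\rho}{\max(1,\kappa_{j+1}(\rho))},\qquad\mathcal C=\pi(\mathcal R_\delta),\qquad Z_j=\{\sigma\in\mathcal C\text{ admissible}:\ g(\sigma)\le\mathcal J\}.$$

The set $\mathcal C$ is compact, and its elements have index at most $j$.

**Proposition 2.12** *Assume $(H_j)$. For every continuous $w:\mathcal C\to V$, there is $\sigma\in Z_j$ with $w(\sigma)\in S_\sigma$. In particular, taking $w$ constant, $Z_j$ is complete.*

**Proof** Suppose the contrary. By Lemma 2.9, $\hat g(w(\sigma),\sigma)>\mathcal J$ on $\mathcal C$. The open sets $\{\sigma:L(\Phi_t^\sigma w(\sigma),\sigma)>\mathcal J\}$ increase with $t$ and cover $\mathcal C$, so one of them equals $\mathcal C$. Continuous maps from $\mathcal C$ to $V$ are uniform limits of Lipschitz maps. We thus obtain $c>\mathcal J$ and a Lipschitz map $v:\mathcal C\to V$ with $L(v(\sigma),\sigma)>c$ on $\mathcal C$.

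Let $\Sigma=\{\sigma\in\mathcal C:\kappa_{j+1}(\sigma)=1\}$. For $b'\in V$, write $L'$, $F'_\delta$ and $\Phi'$ for the objects obtained on replacing $b$ by $b'$. We choose $b'$ such that

$$L'(v(\sigma),\sigma)>c\ \text{ on }\mathcal C,\qquad\sup F'_\delta<c,\qquad P_\sigma\big(b'-T_\sigma v(\sigma)\big)\ne0\ \text{ on }\Sigma.\tag{8}$$

The first condition holds for all $b'$ near $b$ because $v$ is bounded, and so does the second by (6) and Proposition 2.8 (b). If $j\ge k-1$, Lemma 2.11 provides the third. In the other case of $(H_j)$, no point of $\Sigma$ is admissible, and $b'=b$ works by Lemma 2.9.

Now let $v'(\sigma)=\Phi'^{\,\sigma}_tv(\sigma)$. By (7), $L'(v'(\sigma),\sigma)>c$ on $\mathcal C$ for every $t\ge0$. On $\Sigma$ this quantity increases to $+\infty$, by (8) and Lemma 2.9. Since $\Sigma$ is compact, we can fix $t$ such that

$$L'(v'(\sigma),\sigma)>c+\omega(\sigma)\qquad\text{on }\Sigma.$$

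We claim that $L'(v'(\pi(\rho)),\rho)>c$ for all $\rho\in\mathcal R_\delta$. This is clear if $\pi(\rho)=\rho$. Otherwise $\sigma=\pi(\rho)$ belongs to $\Sigma$ and $K_\rho\ge K_\sigma$, so that

$$L'(v'(\sigma),\rho)\ge L'(v'(\sigma),\sigma)-\omega(\sigma)>c.$$

Lemma 2.10, applied to $L'$ and $v'\circ\pi$, now gives $\sup F'_\delta>c$. This contradicts (8). □

## 3 The mountain pass formula

In this section we make (2) explicit when index one suffices.

**Proposition 3.1** *For every $k$ we have $\mathcal J\le\mathcal P$. If $(H_1)$ holds and $\mathcal J<\mathcal G$, then $\mathcal J=\mathcal P$.*

**Proof** Let $\gamma$ be crossing, let $u\in V$, and set $\varphi(t)=\langle b-T_{\gamma(t)}u,e(t)\rangle$. For an open path $\varphi(0)\varphi(1)<0$, and for a closed path $\varphi(1)=-\varphi(0)$. In both cases $\varphi$ vanishes at some $t$ with $\gamma(t)\in D$, which means that $u\in S_{\gamma(t)}$. So $\gamma([0,1])\cap D$ is complete, and $\mathcal J\le\mathcal P$.

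Assume now $(H_1)$ and $\mathcal J<\mathcal G$. Suppose that $\mathcal J<c<\mathcal P$ for some $c$. We construct a map $w$ which contradicts Proposition 2.12 for $j=1$.

*Step 1: moving $Z_1$ into the band.* Let $U=\{\rho\in D:g(\rho)<c\}$, an open set, and choose $\eta>0$ with $\mathcal J+\eta\max_{\mathcal C}\omega<c$. Since $\mathcal J<\mathcal G$, every $\sigma\in Z_1$ satisfies $\kappa_1(\sigma)>1\ge\kappa_2(\sigma)$.

Let $1<\theta<\kappa_1(\sigma)$. Then $\sigma/\theta\in D$, and $(1-\kappa/\theta)^{-1}\le(1-\kappa)^{-1}$ for every eigenvalue $\kappa\ne1$ of $K_\sigma$. Expanding $b\in E_\sigma^\perp$ in eigenvectors gives

$$g(\sigma/\theta)\le g(\sigma)+(\theta-1)\,\omega(\sigma).$$

Hence

$$\sigma/\theta\in U\qquad\text{whenever }1<\theta<\min(\kappa_1(\sigma),1+\eta).\tag{9}$$

Taking for $\theta$ the midpoint of this interval defines a continuous map $\psi:Z_1\to U$. The operators $K_\sigma$ and $K_{\psi(\sigma)}$ have the same eigenvectors.

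*Step 2: orienting the first eigenvector.* Since $c<\mathcal P$, the set $U$ contains no closed crossing path. On each component $W$ of $U$ the first unit eigenvector can therefore be chosen continuously, in two opposite ways. A choice on every component induces, through $\psi$, a continuous first eigenvector $e(\sigma)$ on $Z_1$. We then have

$$S_\sigma=\{u:\langle u,e(\sigma)\rangle=s(\sigma)\},\qquad s(\sigma)=\frac{\langle b,e(\sigma)\rangle}{1-\kappa_1(\sigma)}.$$

Set $s_0=(1+|b|)/\eta$. If $|s(\sigma)|\ge s_0$, then $\kappa_1(\sigma)<1+\eta$. By (9), the segment from $\psi(\sigma)$ to $\sigma/\kappa_1(\sigma)$ then lies in $U$, apart from its last point, where $\kappa_1=1$.

Suppose that $s(\sigma_+)\ge s_0$ and $s(\sigma_-)\le-s_0$, with $\psi(\sigma_+)$ and $\psi(\sigma_-)$ in the same component $W$. Join these two points in $W$ and add the two segments. This is an open crossing path on which $g<c$, which is impossible. We can therefore choose the orientation of each component so that

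$$s(\sigma)>-s_0\qquad\text{for all }\sigma\in Z_1.\tag{10}$$

*Step 3: construction of $w$.* The set $Z'=\{\sigma\in Z_1:|s(\sigma)|\le s_0\}$ is compact. Indeed, let $\sigma_n\in Z'$ tend to $\sigma\in\mathcal C$. The vectors $u_n=s(\sigma_n)e(\sigma_n)\in S_{\sigma_n}$ are bounded and satisfy $u_n=K_{\sigma_n}u_n/\kappa_1(\sigma_n)$, so a subsequence converges strongly to some $u$. By lower semicontinuity, $\hat g(u,\sigma)\le\mathcal J$. Thus $\sigma\in Z_1$ by Lemma 2.9, and $\sigma\in Z'$ by continuity of $s$.

Set $w=-s_0e$ on $Z'$. By the Tietze–Dugundji theorem, $w$ extends continuously to $\mathcal C$ with $|w|\le s_0$. On $Z'$ we have $\langle w,e\rangle=-s_0\ne s$ by (10). On $Z_1\setminus Z'$ we have $|\langle w,e\rangle|\le s_0<|s|$. So $w(\sigma)\notin S_\sigma$ for all $\sigma\in Z_1$, which is the desired contradiction. □

**Remark 3.2** For $k=2$ there is no closed crossing path, because the first eigenspace depends only on the direction of $\rho$, which ranges over an interval. At both ends of an open path $g$ tends to $-\infty$. When the convex formula fails, the robust compliance is thus the height of the lowest pass between two valleys of a function of two variables. Appendix A contains an example.

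## 4 The loss of the convex bound

### 4.1 Reduction to low dimension

Set $q_0(u)=\langle b,u\rangle^2$ and $q_i(u)=m_i^2\|\mathbf B_iu\|^2$ for $1\le i\le k$. Maximizing $F$ on lines through the origin gives

$$\sqrt{\mathcal J}=\max_{|u|=1}\sum_{i=0}^k\sqrt{q_i(u)}.\tag{11}$$

Extend each $q_i$ linearly to symmetric operators of finite rank by $q_i(u\otimes u)=q_i(u)$, and define

$$\Theta=\sup\Big\{\sum_{i=0}^k\sqrt{q_i(Y)}\ :\ Y\ge0\text{ of finite rank},\ \operatorname{tr}Y\le1\Big\}.$$

The next statement is semidefinite duality combined with the rank reduction of Barvinok [7] and Pataki [20]. We include a proof valid in Hilbert space.

**Proposition 4.1** *We have $\mathcal G=\Theta^2$, and $\mathcal G$ is attained at a unique $\rho^*$. The supremum $\Theta$ is attained at an operator $Y$ of trace one whose rank $r$ satisfies $r(r+1)/2\le k+1$ and $r\le1+\dim E_{\rho^*}$.*

**Proof** Suppose $Y$ has rank $r$ with $r(r+1)/2>k+1$. Some nonzero symmetric $X$ on the range of $Y$ then satisfies $q_i(X)=0$ for all $i$. Changing its sign if needed, $\operatorname{tr}X\le0$, so $X$ has a negative eigenvalue. Take the largest $t$ with $Y+tX\ge0$. This operator has smaller rank, the same values $q_i$ and no larger trace.

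We may thus impose $r(r+1)/2\le k+1$. By weak compactness, $\Theta$ is attained at some $Y=\sum_{l=1}^ru_l\otimes u_l$, and $\operatorname{tr}Y=1$ by homogeneity. Let $\alpha_i=\sqrt{q_i(Y)}$. For $v\in V$ and $t>0$, comparison with $Y+t\,v\otimes v$ gives

$$\sum_i\sqrt{\alpha_i^2+tq_i(v)}\le\Theta\sqrt{1+t|v|^2}.$$

Letting $t\to0$, we find that $\alpha_i>0$ and $\sum_iq_i(v)/\alpha_i\le\Theta|v|^2$, the index $i=0$ being omitted if $b=0$. Define $\rho_i^*=m_i^2/(\Theta\alpha_i)$ for $i\ge1$. Then

$$L(v,\rho^*)\le2\langle b,v\rangle-\frac{\langle b,v\rangle^2}{\Theta\alpha_0}+\Theta\sum_{i\ge1}\alpha_i\le\Theta^2,$$

where the first two terms are absent if $b=0$. So $\rho^*$ is admissible of index zero, and $g(\rho^*)\le\Theta^2$.

Conversely, an orthogonal recombination of the $u_l$ preserves $Y$ and achieves $\langle b,u_1\rangle=\alpha_0$. Let $\rho$ be admissible of index zero. From $\Theta^2=2\Theta\sum_i\alpha_i-\Theta^2$ and $2\Theta\alpha_i\le\rho_i\Theta^2\alpha_i^2/m_i^2+m_i^2/\rho_i$, we get

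$$\Theta^2\le L(\Theta u_1,\rho)-\Theta^2\sum_{l\ge2}\langle T_\rho u_l,u_l\rangle\le g(\rho).$$

Thus $\mathcal G=\Theta^2$. Equality forces $\rho=\rho^*$ and $u_l\in E_{\rho^*}$ for $l\ge2$. □

### 4.2 The planar problem

Let $c_n=\frac n{\sqrt2}\sin\frac\pi{2n}$. This sequence increases from $c_2=1$. We write $|a|_Y=\langle Ya,a\rangle^{1/2}$. The following lemma is proved in Appendix B. For unit vectors and $Y=I/2$ it is known [4].

**Lemma 4.2** *Let $n\ge2$ and $a_1,\dots,a_n\in\mathbb R^2$, and let $Y\ge0$ have trace one. Then*

$$\sum_i|a_i|_Y\le c_n\max_{|u|=1}\sum_i|\langle a_i,u\rangle|.$$

**Proposition 4.3** *If $k\le4$ or $\dim E_{\rho^*}\le1$, then $\mathcal G\le c_{k+1}^2\,\mathcal J$.*

**Proof** In both cases the operator $Y$ of Proposition 4.1 has rank at most two. If its rank is one, then $\mathcal G=\mathcal J$ by (11). Otherwise, on the plane which is the range of $Y$, write $q_i(u)=\beta_i^2|u|^2+\langle z_i,u\rangle^2$ with $\beta_i\ge0$. Since $q_i(Y)=\beta_i^2+|z_i|_Y^2$, there is $\phi_i\in[0,\pi/2]$ with

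$$\sqrt{q_i(Y)}=\beta_i\cos\phi_i+|z_i|_Y\sin\phi_i.$$

For unit vectors $u$ of the plane, the Cauchy–Schwarz inequality gives

$$\sqrt{q_i(u)}\ge\beta_i\cos\phi_i+|\langle z_i,u\rangle|\sin\phi_i.$$

Apply Lemma 4.2 to the $k+1$ vectors $z_i\sin\phi_i$. Since $c_{k+1}\ge1$, formula (11) yields $\Theta\le c_{k+1}\sqrt{\mathcal J}$. □

**Proof of Theorem 2.5** Condition $(H_{k-1})$ always holds. Part (i) and the first assertion of (ii) therefore follow from Propositions 2.7, 2.8 and 2.12. At a maximizer $u\in\mathcal M_\rho$, the supremum over $\tau_i$ in Definition 2.1 is attained only at $m_i\mathbf B_iu/\|\mathbf B_iu\|=\rho_i\mathbf B_iu$. Part (iii) follows from $\mathcal J\le\mathcal G$ and Proposition 3.1. Part (iv) follows from Propositions 4.1 and 4.3. The examples announced in (ii) and (iv) are given in Appendix A. □

## 5 Perturbations bounded in $L^q$

The method also handles infinitely many constraints, such as the pointwise bound $|\tau(x)|\le m$. We return to the elastic body of the Introduction. Let $Q\subset\Omega$ have positive measure, and allow all volume perturbations supported in $Q$ with $\|\tau\|_{L^q(Q)}\le m$, where $2<q\le\infty$. If $p\in[1,2)$ is the conjugate exponent, the robust compliance $\mathcal J$ is the supremum of

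$$F(u)=-(\mathbf Au,u)+2(\mathbf f,u)+2m\|u\|_{L^p(Q)}.$$

A multiplier is now a positive measurable function $\rho$ on $Q$ such that $\rho$ and $1/\rho$ are bounded. We set

$$\langle K_\rho u,v\rangle=\int_Q\rho\,u\cdot v\,dx,\qquad\omega(\rho)=m^2\|1/\rho\|_{L^{p/(2-p)}(Q)}.$$

The Lagrangian $L$, admissibility, $S_\rho$, $g(\rho)=(\mathbf f,u_\rho)+\omega(\rho)$ and complete sets are defined as before.

**Theorem 5.1** *In this setting, $\mathcal J=\inf_{Z\ \mathrm{complete}}\sup_Zg$.*

**Proof** Hölder's inequality gives $m^2\|u\|^2_{L^p(Q)}\le\langle K_\rho u,u\rangle\,\omega(\rho)$, hence $F\le L$. Let $h_n$ be the Euclidean norm of $u(x)$, truncated to $[1/n,n]$. Take $\rho=a\,h_n^{p-2}$, optimize in $a>0$ and let $n\to\infty$. Dominated convergence shows that $F=\inf_\rho L(\cdot,\rho)$. So (5) holds, and $\mathcal J\le\sup_Zg$ for every complete $Z$.

Give $\mathcal R_\delta=\{\delta\le\rho\le1/\delta\}$ the weak-$*$ topology of $L^\infty(Q)$. It is convex and compact. The function $\omega$ is convex and $L^2$-continuous on $\mathcal R_\delta$, hence lower semicontinuous for this topology. By Rellich's theorem, the functions $u\cdot u$, for $u$ in the unit ball of $V$, form a relatively compact subset of $L^1(Q)$. So $\rho\mapsto K_\rho$ is continuous from $\mathcal R_\delta$ into the operator norm. The proofs of Proposition 2.8 (a) and Lemmas 2.9 and 2.10 therefore apply unchanged.

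Let $c>\mathcal J$, choose $\delta$ with $\sup F_\delta\le c$, and fix $u\in V$. The sets

$$\{\rho\in\mathcal R_\delta:\ L(\Phi_t^\rho u,\rho)\le c\}$$

are closed, decrease with $t$, and are nonempty by Lemma 2.10. A point $\rho$ of their intersection satisfies $\hat g(u,\rho)\le c$. By Lemma 2.9 it is admissible, with $u\in S_\rho$ and $g(\rho)\le c$. The admissible multipliers with $g\le c$ thus form a complete set. □

## 6 Conclusion

The function $g$ of [16] still gives the exact robust compliance when several perturbations act independently. One has to continue it beyond its first pole and replace a single multiplier by a complete set. For two perturbations, points and paths are enough. For up to four perturbations, the convex formula overestimates the robust compliance by less than 20 percent, and the exact factors are given by (3).

Two questions remain. When $k\ge3$ and $(H_1)$ fails, formula (2) is a characterization and we do not turn it into an algorithm. A method efficient for all $k$ is unlikely, since the problem contains the maximum cut problem. Also, for $k\ge5$ we have determined the sharp loss of the convex bound only when $\dim E_{\rho^*}\le1$.

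## 7 Appendices

### A: Examples

In the examples we choose $a_0,\dots,a_k\in V$ and set $b=a_0$, $\mathbf B_iu=\langle a_i,u\rangle$ and $m_i=1$. Only the Gram matrix of the $a_i$ matters. The examples therefore occur in any elastic body, with loads of known profile and unknown amplitude.

*Index $k-1$ is needed.* Let $N=2k^2$ and

$$|a_i|^2=N\ \ (i\ge0),\qquad\langle a_0,a_i\rangle=2k-1\ \ (i\ge1),\qquad\langle a_i,a_l\rangle=-2\ \ (1\le i<l).$$

This matrix is diagonally dominant, hence a Gram matrix. The convex function $|a_0+\sum_i\tau_ia_i|^2$ attains its maximum over $[-1,1]^k$ at a vertex. Changing $n$ signs in $(1,\dots,1)$ lowers it by $4n(2n-1)$. So $u=a_0+\dots+a_k$ maximizes $F$, and $\mathbf B_iu=N+1$ for all $i$.

Let $\bar\rho_i=1/(N+1)$. The operator $K_{\bar\rho}$ has the eigenvalue $(N+2)/(N+1)>1$ with multiplicity $k-1$. All multipliers in some neighbourhood of $\bar\rho$ thus have index at least $k-1$. By (1), there is $\varepsilon>0$ such that $L(u,\rho)\ge\mathcal J+\varepsilon$ outside this neighbourhood. By (5), every complete set of index at most $k-2$ satisfies $\sup_Zg\ge\mathcal J+\varepsilon$.

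*The constant in (3) is attained.* Let $n=k+1$, and let $a_i$ be the unit vector of angle $i\pi/n$ in a plane. The sum of the segments $[-a_i,a_i]$ is a regular $2n$-gon of side $2$. By (11), $\sqrt{\mathcal J}$ is its circumradius $1/\sin(\pi/2n)$. Taking for $Y$ half the projection onto the plane gives $\sqrt{\mathcal G}\ge n/\sqrt2$. The space $E_{\rho^*}$ lies in the plane and is orthogonal to $a_0$, so its dimension is at most one. Hence (3) applies, and its upper bound is an equality.

*A mountain pass.* Take $k=2$ and $V=\mathbb R^2$ in the last example, so that $\mathcal J=4$ and $\mathcal G=9/2$. In the variables $x_i=1/\rho_i$,

$$g=4+\frac{(x_1-1)(x_2-1)(x_1+x_2-3)}{(x_1-1)(x_2-1)-1/4},$$

and $D$ is the region where the denominator is negative. Orient the first eigenvector $e$ so that its second coordinate is positive. Then $(\mathbf f,e)$ has the sign of $\rho_1-\rho_2$. The broken line through $x=(3,\tfrac98)$, $(3,1)$, $(1,1)$, $(1,3)$, $(\tfrac98,3)$ is thus an open crossing path, and the maximum of $g$ along it is $4$.

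### B: Proof of Lemma 4.2

By continuity we may assume that no two $a_i$ are parallel. We normalize the maximum on the right-hand side to $1$. Then $\sum_i[-a_i,a_i]$ is a centrally symmetric convex $2n$-gon contained in the unit disc, and its perimeter for $|\cdot|_Y$ is $4\sum_i|a_i|_Y$. Pushing its vertices radially to the circle enlarges the polygon, and so does not decrease this perimeter. It therefore suffices to prove

$$\Lambda:=\sum_{j=1}^n|p_{j+1}-p_j|_Y\le2c_n\tag{12}$$

for $p_j=(\cos t_j,\sin t_j)$, where $(t_j)$ is nondecreasing and $t_{j+n}=t_j+\pi$. Write $d_j=p_{j+1}-p_j$, $\ell_j=|d_j|_Y$ and $\delta_j=t_{j+1}-t_j$.

We argue by induction on $n$. For $n=2$ we have $d_1\perp d_2$ and $|d_1|^2+|d_2|^2=4$. As $\operatorname{tr}Y=1$, the Cauchy–Schwarz inequality gives $\Lambda\le2$.

Let $n\ge3$, and maximize $\Lambda$ jointly in the $t_j$ and in $Y$. If some $\delta_j$ vanishes, then $\Lambda\le2c_{n-1}$. If $Y$ has rank one, then $\Lambda\le\int_0^\pi|\sin t|\,dt=2$. Otherwise the maximizer is interior, and we may differentiate.

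Stationarity in $t_j$ reads

$$Y\Big(\frac{d_{j-1}}{\ell_{j-1}}-\frac{d_j}{\ell_j}\Big)=\mu_jp_j.$$

Here $\mu_j\ne0$, since $Y$ is invertible and consecutive chords are not parallel. Take the scalar product with $d_{j-1}/\ell_{j-1}+d_j/\ell_j$. The left-hand side gives zero, while $\langle p_j,d_{j-1}\rangle=|d_{j-1}|^2/2$ and $\langle p_j,d_j\rangle=-|d_j|^2/2$. Hence $\beta=|d_j|^2/\ell_j$ does not depend on $j$. (This is Joachimsthal's invariant of the elliptic billiard.) Consequently

$$y_j:=\frac{\ell_j^2}{|d_j|^2}=\frac{4\sin^2(\delta_j/2)}{\beta^2}$$

is a strictly increasing function of $\delta_j$.

Stationarity in $Y$ says that $\sum_jd_j\otimes d_j/\ell_j=\beta\sum_jd_j\otimes d_j/|d_j|^2$ is a multiple of the identity. Therefore

$$\sum_j\big(y_j-\tfrac12\big)=0.\tag{13}$$

The chord $d_j$ has direction $(t_j+t_{j+1}+\pi)/2$. So $y_j-\frac12=\operatorname{Re}\big(\zeta e^{\mathrm i(t_j+t_{j+1})}\big)$, where $\zeta\in\mathbb C$ depends only on $Y$. Since $2\mathrm i\sin\delta_j\,e^{\mathrm i(t_j+t_{j+1})}=e^{2\mathrm it_{j+1}}-e^{2\mathrm it_j}$, a telescoping sum gives

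$$\sum_j\sin\delta_j\,\big(y_j-\tfrac12\big)=0.\tag{14}$$

From (13) and (14) we obtain

$$\sum_{j<l}(\sin\delta_j-\sin\delta_l)(y_j-y_l)=0.$$

As $n\ge3$, we have $\delta_j+\delta_l<\pi$, so $\sin\delta_j-\sin\delta_l$ has the sign of $\delta_j-\delta_l$. Each term is thus positive unless $\delta_j=\delta_l$. Hence $\delta_j=\pi/n$ and $y_j=1/2$ for all $j$, which gives $\Lambda=2c_n$ and proves (12). □
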